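# The Rank Selected by the Gusein–Zade Rule and Its Exact Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among stopping rules based on relative ranks, the Gusein–Zade rule maximizes the probability of selecting one of the $k$ largest of $n$ observations. Goldenshluger and Zeevi used it to stop an i.i.d. sequence with unknown distribution. We ask which of the $k$ largest observations the rule actually selects. When $k\to\infty$ and $k=o(n)$, the selected rank is of order $\sqrt{k/\ln k}$, and we find its limit law. In the same regime we obtain the exact asymptotic relative regret for every continuous distribution on $[0,\infty)$ in the Gumbel or reverse–Weibull domain of attraction. We also find the least expected rank among rank rules whose probability of missing the $k$ largest exceeds the optimum by at most a diverging factor $e^{o(k)}$. If moreover $k=o(\sqrt n)$, this optimum is asymptotic to $C_*k^{-\theta}(1-t_*)^k$, where $t_*$ is the Frank–Samuels constant, and $C_*$ and $\theta\in(0,\frac12)$ are given by explicit integrals.

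**Keywords:** optimal stopping, Gusein–Zade problem, relative ranks, relative regret, large deviations, extreme values.

## 1 Introduction

**Background and problem formulation.** Let $X_1,\dots,X_n$ be independent non-negative random variables with a common continuous distribution $G$. Their relative and absolute ranks are
$$R_t=\sum_{j\le t}\mathbf 1(X_j\ge X_t),\qquad A_t=\sum_{j\le n}\mathbf 1(X_j\ge X_t).$$
Write $\mathscr T(\mathscr R)$ for the class of *rank rules*, that is, stopping times $\tau\le n$ of the filtration $\mathscr R_t=\sigma(R_1,\dots,R_t)$. For $1\le k<n$, the rule $\tau_k^*$ of Gusein–Zade (1966) attains the smallest failure probability
$$q_n(k):=\min_{\tau\in\mathscr T(\mathscr R)}\mathrm P\{A_\tau>k\}.$$

Goldenshluger & Zeevi (2022) proposed using $\tau_k^*$ when the goal is a large value of $X_\tau$ and $G$ is unknown. Their criterion is the relative regret
$$\mathcal R_n[\tau;G]=\frac{\mathrm E_G[X_{(n)}-X_\tau]}{\mathrm E_GX_{(n)}}.$$
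With $k$ growing slowly, they bounded it by $O((\ln n/n)^{1/\alpha})$ on a reverse–Weibull class and by $O(\ln\ln\ln n/(\ln n)^\beta)$ on a Gumbel class. The corresponding full information rates are $n^{-1/\alpha}$ and $(\ln n)^{-\beta}$.

Their analysis treats every successful selection as if it had the worst admissible rank. The rule, too, is rewarded equally for all ranks up to $k$. This raises the question studied here: *which rank does $\tau_k^*$ select, and what is its true regret?*

The closest earlier work is Frank & Samuels (1980). Building on Mucci (1973), they let $n\to\infty$ and then $k\to\infty$. They showed that $q_n(k)^{1/k}\to1-t_*$ and that $\tau_k^*/n\to t_*$ in probability, where $t_*\approx0.2834$ is obtained from a differential equation. For given $k$, formulas and algorithms appear in Quine & Law (1996), Woryna (2017) and Goldenshluger, Malinovsky & Zeevi (2020). Dietz et al. (2011) study simplified rules. The full information problem with fixed $k$ is treated by Goldenshluger & Malinovsky (2026) and Gnedin & Carreira (2026). We know of no earlier limit theorem for the selected rank as $k\to\infty$, and of no asymptotics for $q_n(k)$ in that limit beyond the exponential rate.

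**Main contributions.** Suppose that $k\to\infty$ and $k/n\to0$.

1. The selected rank, divided by $\sqrt{k/\ln k}$, has an explicit non-degenerate limit law. The stopping time has Rayleigh fluctuations.

2. For $k=o(\sqrt n)$ we determine $q_n(k)$ up to a factor $1+o(1)$. The approximation $(1-t_*)^k$ is too large by a factor of order $k^\theta$. The exponent $\theta$ is half the limiting conditional probability that a failure is caused by a voluntary stop.

3. We find the exact asymptotic regret for each $G$ in the Gumbel or reverse–Weibull domain. When $G$ behaves like a power of order $\alpha$ at its right endpoint, the best choice of $k$ gives the rate $n^{-1/\alpha}(\ln n/\ln\ln n)^{1/(2\alpha)}$. For the exponential distribution, no choice of $k$ removes the factor $\ln\ln\ln n$.

4. If the failure probability may exceed the optimum by a factor $e^\Delta$, where $\Delta\to\infty$ and $\Delta=o(k)$, we find the least possible expected rank, with its constant. In particular, no rank rule with the optimal failure exponent has bounded expected rank.

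**Organization of the paper.** Section 2 describes the rule and its acceptance boundary. The main results are stated in Section 3 and proved in Section 4.

**Notation and conventions.** The order statistics are $X_{(1)}\le\dots\le X_{(n)}$, and $U(t)=G^{\leftarrow}(1-1/t)$. The Gumbel and reverse–Weibull domains of attraction are $\mathcal D(\Lambda)$ and $\mathcal D(\Psi_\alpha)$. Unless stated otherwise, limits are taken along an arbitrary sequence with
$$k\to\infty,\qquad k/n\to0. \tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2 The Stopping Rule and Its Boundary

Let $H_t$ be the number of the $k$ largest observations that arrive by time $t$. Put
$$p_t(j)=\mathrm P\{H_t=j\},\qquad F_t(j)=\mathrm P\{H_t<j\}.$$
Then $\mathrm P\{A_t>k\mid\mathscr R_t\}=F_t(R_t)$. Let $V_t$ be the least failure probability after $t$ rejections, with $V_n=1$. Backward induction gives $V_{t-1}=t^{-1}\sum_{j\le t}\min\{F_t(j),V_t\}>0$. Equivalently,
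$$V_{t-1}=V_t\Big(1-\frac{\Phi_t}{t}\Big),\qquad \Phi_t:=\sum_{j\le t\wedge k}\Big(1-\frac{F_t(j)}{V_t}\Big)_+,\qquad V_0=q_n(k). \tag{2}$$
Define
$$r_t=\#\{1\le j\le t\wedge k:F_t(j)\le V_t\},\qquad \pi_j=\min\{t:r_t\ge j\},$$
$$\sigma=\min\{t\le n:R_t\le r_t\},$$
with $r_0=0$ and $\min\emptyset=\infty$. The sequences $V_t$ and $r_t$ are non-decreasing, $0\le\Phi_t\le r_t$, and $r_n=k$.

The Gusein–Zade rule is $\tau_k^*=\sigma\wedge n$. On $\{\sigma=\infty\}$ it is forced to take the last observation, and it fails.

**The limit boundary.** For $0<s<1$ and $z\ge0$ let
$$I(x,s)=x\ln\frac xs+(1-x)\ln\frac{1-x}{1-s},\qquad \xi(s,z)=\min\{x\in[0,s]:I(x,s)\le z\}.$$

**Proposition 1** *The equation*
$$f(s)=\int_s^1\xi(u,f(u))\,\frac{\mathrm du}{u},\qquad 0\le s\le1, \tag{3}$$
*has a unique solution, and there is a unique $t_*\in(0,1)$ with $f(t_*)=-\ln(1-t_*)$. The function $x(s):=\xi(s,f(s))$ vanishes on $(0,t_*]$. On $(t_*,1)$ it satisfies $0<x(s)<s$ and*
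$$x'(s)=\frac{1-x(s)}{(1-s)\lambda(s)},\qquad \lambda(s):=\ln\frac{s(1-x(s))}{x(s)(1-s)}. \tag{4}$$
*On this interval $(1-x)/(1-s)$, $1/\lambda$ and $x'$ are bounded. Moreover, $s-t_*=O(x\ln(1/x))$ as $s\downarrow t_*$.*

We set $x(1)=1$, $c_*=-\ln(1-t_*)$ and $\kappa=t_*(1-t_*)$.

**Proposition 2** *Assume (1).*

(i) *We have $\pi_1/n\to t_*$ and $q_n(k)=e^{-c_*k+o(k)}$. Also $r_{\lfloor sn\rfloor}/k\to x(s)$ for $0<s<1$.*

(ii) *If $j\to\infty$ and $j/k\to0$, then $\pi_j-\pi_1\sim(1-t_*)\,n\,(j/k)\ln(k/j)$.*

(iii) *If $\varepsilon\to0$, $\varepsilon\ge k^{-1/2}$ and $t=\pi_1+\lfloor\varepsilon n\rfloor$, then*
$$r_t\sim\frac{k\varepsilon}{(1-t_*)\ln(1/\varepsilon)},\qquad \sum_{u\le t}\frac{r_u}{u}\sim\ln\frac{V_t}{V_0}\sim\frac{k\varepsilon^2}{2\kappa\ln(1/\varepsilon)}.$$

**Remark 1** Part (i) extends the first order asymptotics of Frank & Samuels (1980) to the joint limit (1), and identifies $t_*$ with their constant. The idea of passing to a limiting differential equation as $k\to\infty$ is theirs. Parts (ii) and (iii) describe the short interval after $\pi_1$ in which the rule stops.

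## 3 Main Results

**The selected rank.** Define
$$m(y)=2\sqrt{\frac{y}{\kappa\ln y}},\qquad m_k=m(k),\qquad \mu_\nu=\frac{\Gamma(1+\nu/2)}{1+\nu}.$$

**Theorem 1 (limit law)** *Assume (1). Then*
$$\Big(\frac{m_k(\tau_k^*-\pi_1)}{2n},\ \frac{A_{\tau_k^*}}{m_k}\Big)\ \xrightarrow{d}\ (Z,Y),$$
*where $\mathrm P\{Z>z\}=e^{-z^2}$ for $z\ge0$ and, given $Z$, the variable $Y$ is uniform on $(0,Z)$. Thus $Y$ has density $2\int_y^\infty e^{-z^2}\mathrm dz$ on $(0,\infty)$. For every $\nu>0$,*
$$\mathrm E\big[A_{\tau_k^*}^\nu\mid\sigma\le n\big]\sim\mu_\nu m_k^\nu .$$

In particular, the mean rank at a voluntary stop is asymptotic to $\frac12\sqrt{\pi/\kappa}\,\sqrt{k/\ln k}$. The constant is about $1.97$.

**The failure probability.** For $t_*<s<1$ put
$$Q(s)=\exp\Big\{-\int_{t_*}^s\frac{\mathrm du}{u\lambda(u)}\Big\},\qquad B(s)=\tfrac12\ln\big[2\pi x(s)(1-x(s))\big]+\ln\big(e^{\lambda(s)}-1\big),$$
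and let
$$p_*=Q(1-),\qquad \theta=\frac{1-p_*}{2},\qquad \ln C_*=\int_{t_*}^1\frac{Q(s)}{s}\Big[\frac12+\frac{1-B(s)}{\lambda(s)}\Big]\mathrm ds .$$
By Proposition 1, $0<p_*<1$ and $|B/\lambda|\le C(1+|\ln(1-s)|)$, so the last integral converges.

**Theorem 2 (sharp failure probability)** *If $k\to\infty$ and $k^2/n\to0$, then*
$$q_n(k)\sim C_*k^{-\theta}(1-t_*)^k,\qquad \mathrm P\{\sigma=\infty\}\sim p_*\,q_n(k).$$
*Moreover, $q_n(k)\le Ck^{-\theta}(1-t_*)^k$ for all $1\le k<n$, with an absolute constant $C$.*

The uniform bound has the optimal order in $k$. It may be compared with the bound $11e^{-k/24}$ of Goldenshluger & Zeevi. A rough numerical integration of (4) gives $p_*\approx0.49$, $\theta\approx0.26$ and $C_*\approx1.3$. These approximate values are not used below.

**The relative regret.** Put
$$D_{n,k}(G)=\begin{cases}1-U(n/m_k)/U(n),&G\in\mathcal D(\Lambda),\\[2pt] \mu_{1/\alpha}\,[1-U(n/m_k)/U(\infty)],&G\in\mathcal D(\Psi_\alpha).\end{cases}$$

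**Theorem 3 (exact regret)** *Fix $G\in\mathcal D(\Lambda)\cup\mathcal D(\Psi_\alpha)$ and assume (1). Then, with the convention $1/\infty=0$,*
$$\mathcal R_n[\tau_k^*;G]\sim D_{n,k}(G)+p_*C_*k^{-\theta}(1-t_*)^k\Big(1-\frac{\mathrm E_GX_1}{U(\infty)}\Big). \tag{5}$$

The first term is the cost of voluntary stops, and the second is the cost of forced stops. Balancing them gives the best tuning.

**Corollary 1 (optimal choice of $k$)** *Let $L,\alpha,\beta>0$ and $n\to\infty$.*

(i) *If $U(\infty)<\infty$ and $1-U(t)/U(\infty)\sim Lt^{-1/\alpha}$, then*
$$\min_{1\le k<n}\mathcal R_n[\tau_k^*;G]\sim L\mu_{1/\alpha}\bigg(\frac2n\sqrt{\frac{\ln n}{\alpha c_*\kappa\ln\ln n}}\bigg)^{1/\alpha}.$$
*The choice $k_n=\lceil(\alpha c_*)^{-1}\ln n\rceil$ is asymptotically optimal.*

(ii) *If $G\in\mathcal D(\Lambda)$, $U$ is eventually continuously differentiable, and $tU'(t)/U(t)\sim L(\ln t)^{-\beta}$, then*
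$$\min_{1\le k<n}\mathcal R_n[\tau_k^*;G]\sim\frac{L\ln\ln\ln n}{2(\ln n)^\beta}.$$
*The choice $k_n=\lceil\beta c_*^{-1}\ln\ln n\rceil$ is asymptotically optimal.*

The uniform distribution on $[0,1]$ falls under (i), with $L=\alpha=1$. The exponential distribution falls under (ii), with $L=\beta=1$. Goldenshluger & Zeevi recommended $k\approx(3/\alpha)\ln n$ and $k\approx3\beta\ln\ln n$ on heuristic grounds. Corollary 1 justifies this advice, with $1/c_*\approx3.00$ in place of $3$.

**Limits for all rank rules.** Rank rules with bounded expected rank exist (Chow et al. 1964). The next theorem shows that they cannot have a nearly optimal failure probability.

**Theorem 4 (failure probability versus expected rank)** *Assume (1), and let $\Delta\to\infty$ with $\Delta/k\to0$. Then*
$$\min\big\{\mathrm EA_\tau:\ \tau\in\mathscr T(\mathscr R),\ \mathrm P\{A_\tau>k\}\le e^\Delta q_n(k)\big\}\sim 2\sqrt{\frac{k}{\kappa\Delta\ln(k/\Delta)}} .$$
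*Furthermore, every sequence of rank rules with $\mathrm P\{A_\tau>k\}=e^{-c_*k+o(k)}$ satisfies $A_\tau\to\infty$ in probability.*

**Remark 2** Any fixed moment of the rank can be kept bounded by a suitable rank rule (Robbins 1991). A bounded moment of order $1/\alpha$ gives regret $O(n^{-1/\alpha})$ in the setting of Corollary 1(i). The extra factor there is therefore a cost of the Gusein–Zade criterion, and can be avoided without knowing $G$.

## 4 Auxiliary Results and Proofs

### 4.1 Auxiliary results and facts

**Ranks.** The $R_t$ are independent, with $R_t$ uniform on $\{1,\dots,t\}$. The ranks are independent of the order statistics. The variables $W_t=1-G(X_t)$ are independent and uniform on $(0,1)$, and $X_t=U(1/W_t)$ almost surely.

Given $\mathscr R_t$ with $R_t=j$, the variable $W_t$ is Beta$(j,t+1-j)$. Given also $W_t$, the variable $A_t-j$ is binomial with parameters $n-t$ and $W_t$. Consequently
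$$\mathrm E(A_t\mid\mathscr R_t)=(n+1)\mathrm E(W_t\mid\mathscr R_t)=\frac{n+1}{t+1}R_t. \tag{6}$$
Given $R_t=j$, the $\nu$-th moments of $A_t$ and $nW_t$ are $O((nj/t)^\nu)$. Both variables, divided by $nj/t$, tend to one in probability as $j\to\infty$.

From time $\pi_j$ on, each observation is accepted with probability at least $j/n$. Hence
$$\mathrm E(\tau_k^*-\pi_1+1)\le\pi_j-\pi_1+n/j,\qquad 1\le j\le k. \tag{7}$$

We also use the result of Chow et al. (1964) that for every horizon there is a rank rule with expected rank below $4$.

**Hypergeometric probabilities.** With $(a)_j$ denoting the falling factorial,
$$p_t(j)=\binom kj\frac{(t)_j(n-t)_{k-j}}{(n)_k}. \tag{8}$$
Whenever the denominators are positive, this gives
$$\frac{p_t(j)}{p_t(j-1)}=\frac{(k-j+1)(t-j+1)}{j(n-k-t+j)},\qquad \frac{F_{t+1}(1)}{F_t(1)}=1-\frac{k}{n-t}. \tag{9}$$
The first ratio decreases in $j$.

**Extreme values.** Let $\gamma=0$ for $G\in\mathcal D(\Lambda)$ and $\gamma=-1/\alpha$ for $G\in\mathcal D(\Psi_\alpha)$. There is a regularly varying function $a(t)=o(U(t))$ such that
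$$\frac{U(ty)-U(t)}{a(t)}\to\frac{y^\gamma-1}{\gamma},\qquad y>0,$$
where the limit is read as $\ln y$ when $\gamma=0$. For $\gamma<0$ one may take $a(t)=[U(\infty)-U(t)]/\alpha$. For some $u_0$ and all $t,ty\ge u_0$, the left side is at most $C\max\{y^{1/4},y^{\gamma-1/4}\}$ in absolute value. See de Haan & Ferreira (2006, Chapter 1 and Theorem B.2.18).

**Lemma 1** *Let $N\to\infty$, and let $Y_N\in(0,N)$ converge in distribution to $Y_\infty$. Suppose that $\mathrm EY_N^\nu$ is bounded for $\nu=-\frac12$ and for each $\nu>0$. Then*
$$\mathrm E\,U(N/Y_N)=U(N)+a(N)\Big[\mathrm E\frac{Y_\infty^{-\gamma}-1}{\gamma}+o(1)\Big].$$

*Proof.* On $\{N/Y_N\ge u_0\}$, the preceding bound makes $[U(N/Y_N)-U(N)]/a(N)$ uniformly integrable. On the complement, its absolute value is at most $U(N)/a(N)$, which grows at most polynomially. That complement has probability $O(N^{-\nu})$ for every $\nu>0$. ∎

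### 4.2 Proofs

**Proof of Proposition 1.** Extend $\xi$ by $\xi(s,z)=s$ for $z<0$. The function $\xi(s,z)/s$ is continuous on $(0,1)\times\mathbb R$ and takes values in $[0,1]$. Carathéodory's existence theorem therefore gives a solution of (3). Since $\xi$ is non-increasing in $z$, the squared difference of two solutions is non-decreasing in $s$. It vanishes at $s=1$, which proves uniqueness.

The solution is non-increasing and satisfies $0\le f(s)\le1-s$. It is positive for $s<1$, because $f=0$ on an interval would force $f'=-1$ there. Hence $f$ crosses $-\ln(1-s)$ exactly once. It follows that $x=0$ on $(0,t_*]$ and $0<x<s$ on $(t_*,1)$.

On the latter interval $I(x(s),s)=f(s)$. We obtain (4) by differentiating, since
$$\partial_xI=-\lambda,\qquad \partial_sI=-\frac xs+\frac{1-x}{1-s},\qquad f'=-\frac xs.$$

Let $s\to1$. Pinsker's inequality gives $2(s-x)^2\le f(s)\le1-s$. Thus $x\to1$, and (3) gives $f(s)\sim1-s$. With $\rho=(1-x)/(1-s)>1$, the identity $I=f$ becomes
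$$\rho\ln\rho-(1+o(1))(\rho-1)=1+o(1).$$
Therefore $\rho\to e$ and $\lambda\to1$.

As $s\downarrow t_*$, we have $x\to0$ and $\lambda=\ln(1/x)+O(1)$. The boundedness claims follow from these two limits. Integrating $\mathrm ds/\mathrm dx\le\lambda$ gives the last claim. ∎

**Proof of Proposition 2.**

$1^0$. Let $f_n$ interpolate linearly the values $-k^{-1}\ln V_t$ at the points $t/n$. By (2), its slope on $((t-1)/n,t/n)$ is $(n/k)\ln(1-\Phi_t/t)$. These slopes are uniformly bounded on every interval $[\delta,1]$ with $\delta>0$. Hence every subsequence has a further subsequence converging locally uniformly on $(0,1]$. Let $\tilde f$ be such a limit.

If $t/n\to s\in(0,1)$, then (8) and Stirling's formula give
$$-k^{-1}\ln F_t(j)=I(\min\{j/k,s\},s)+o(1)$$
uniformly in $1\le j\le k$. If $\tilde f(s)=0$, this implies $\liminf\Phi_t/k\ge s$. So $\tilde f$ cannot vanish on an interval. Being non-increasing and non-negative, it is positive on $(0,1)$.

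The same formula now shows that $r_t/k$ and $\Phi_t/k$ both tend to $\xi(s,\tilde f(s))$. By dominated convergence, $\tilde f$ solves (3). Thus $f_n\to f$ and $r_t/k\to x(s)$.

Finally, $r_t\ge1$ if and only if $F_t(1)\le V_t$, and $-k^{-1}\ln F_t(1)\to-\ln(1-s)$. Hence $\pi_1/n\to t_*$. Since $V_t=V_0$ for $t<\pi_1$ and $f=c_*$ on $[0,t_*]$, part (i) follows.

$2^0$. Let $j\to\infty$ with $j=o(k)$. By (i), $\pi_j/n\to t_*$. The following estimates are uniform in $\pi_1-1\le t\le\pi_j$.

By (9), $p_t(i)/p_t(i-1)\asymp k/i$ for $1\le i\le j$. Therefore $F_t(j)\sim p_t(j-1)$, and
$$\ln F_t(j)=\ln F_t(1)+(1+o(1))\,j\ln(k/j).$$
By (2), $\ln(V_t/V_0)=O(j)$. We also have $F_{\pi_1-1}(1)>V_0$ and $F_{\pi_1}(1)\le V_{\pi_1}\sim V_0$. By (9), it follows that $F_{\pi_1}(1)\sim V_0$. Using the second formula in (9) again,
$$\ln\frac{F_t(j)}{V_t}=(1+o(1))\,j\ln\frac kj-(1+o(1))\frac{k(t-\pi_1)}{n(1-t_*)}.$$
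The left side is positive at $t=\pi_j-1$ and non-positive at $t=\pi_j$. This proves (ii).

$3^0$. Apply (ii) with $j\sim(1\pm\eta)k\varepsilon/[(1-t_*)\ln(1/\varepsilon)]$ and let $\eta\downarrow0$. This gives the formula for $r_t$. The same argument shows that $r_{\pi_1+\lfloor z\varepsilon n\rfloor}/r_t\to z$ for $0<z\le1$. By dominated convergence,
$$\sum_{u\le t}\frac{r_u}{u}\sim\frac{\varepsilon r_t}{2t_*}.$$

For $\pi_1\le u\le t$ and $2\le j\le r_u$, (9) gives $F_u(j-1)\le F_u(j)/2$. Hence
$$r_u-\Phi_u=\sum_{j\le r_u}F_u(j)/V_u\le2.$$
Since $r_t\to\infty$, (2) yields $\ln(V_t/V_0)\sim\sum_{u\le t}r_u/u$. ∎

**Proof of Theorem 1.**

$1^0$. Fix $z>0$ and take $\varepsilon=2z/m_k$ in Proposition 2(iii). Then $\ln(1/\varepsilon)\sim\frac12\ln k$. At $t=\pi_1+\lfloor\varepsilon n\rfloor$ we get
$$\mathrm P\{\sigma>t\}=\prod_{u\le t}(1-r_u/u)\to e^{-z^2},\qquad r_t\sim t_*zm_k.$$
By monotonicity, the second relation is locally uniform in $z>0$. Given $\sigma=t$, the rank $R_t$ is uniform on $\{1,\dots,r_t\}$. The facts following (6) now give the joint limit law. They also show that $nW_\sigma/m_k\xrightarrow{d}Y$, conditionally on $\sigma\le n$.

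$2^0$. We prove a moment bound in a form that is also needed for Theorem 4. Let $T\ge0$ satisfy $r_T=o(k)$, and put $\sigma_T=\min\{T<t\le n:R_t\le r_t\}$. We claim that, for every $\nu>0$,
$$\mathrm E\big[A_{\sigma_T}^\nu+(nW_{\sigma_T})^\nu;\ \sigma_T\le n\big]=O\big((r_T+m_k)^\nu\big). \tag{10}$$
Since $\sigma_T\ge\pi_1\sim t_*n$, it suffices to prove this bound for $\mathrm E[r_{\sigma_T}^\nu;\sigma_T\le n]$.

Let $j_0=2(r_T+\lceil m_k\rceil)$ and $J=\max\{j_0,\lceil k^{3/4}\rceil\}$, so that $J=o(k)$. For $j_0\le j\le J$ put $i=\lfloor j/2\rfloor$. Then $\pi_i>T$. Proposition 2(ii) holds along every admissible sequence, and so holds uniformly in this range. Thus
$$\mathrm P\{\sigma_T\ge\pi_j\}\le\exp\Big\{-\frac{i(\pi_j-\pi_i)}n\Big\}\le\exp\Big\{-\frac{cj^2}{k}\ln\frac kj\Big\}\le e^{-cj/m_k}.$$
The last step uses $j\ln(k/j)\ge m_k\ln(k/m_k)\ge ck/m_k$.

Values $r_{\sigma_T}\ge J$ contribute at most $k^\nu e^{-ck^{1/4}}$. Summing the tail bound over $j_0\le j\le J$ proves (10). With $T=0$, (10) gives uniform integrability, and hence convergence of the moments to $\mathrm EY^\nu=\mu_\nu$. ∎

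**Proof of Theorem 2.** Put $g_t=\ln V_t+kf(t/n)$. Then $g_n=0$ and $q_n(k)=e^{g_0}(1-t_*)^k$. The sequence $g_t$ is constant for $t<\min\{\pi_1,t_*n\}$. For the remaining $t$, (2), (3) and the Lipschitz continuity of $x$ give
$$g_t-g_{t-1}=\frac{\Phi_t-kx(t/n)}{t}+O(k^2/n^2). \tag{11}$$
The error terms sum to $o(1)$. Set
$$K=k^{1/3},\qquad t_0=\min\{t:kx(t/n)\ge K\},\qquad t_1=\lfloor n(1-K/k)\rfloor.$$
We follow (11) backward through the three ranges separated by $t_1$ and $t_0$.

$1^0$. *The range $t\ge t_1$.* Here $V_t\ge\prod_{u>t_1}(1-k/u)\ge e^{-2K}$. For $9K\le i\le k$, a union bound gives
$$F_t(k+1-i)=\mathrm P\{k-H_t\ge i\}\le\binom ki(1-t/n)^i\le(3K/i)^i\le e^{-i}.$$
Hence $k-\Phi_t=O(K)$. Proposition 1 gives $k-kx(t/n)=O(K)$. By (11),
$$g_{t_1}=O(K^2/k)+o(1)=o(1).$$

$2^0$. *The range $t_0\le t\le t_1$.* Write $s=t/n$, and evaluate $x,\lambda,B$ at $s$. All estimates in this step are uniform in $t$. We have $kx\ge K$, $k(1-x)\ge K$ and $B=O(\ln k)$.

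Let $|j-kx|\le2\ln^2k$. Since $1-x\le C(1-s)$, we have $(k-j)^2/(n-t)=O(k^2/n)$. So (8) is asymptotic to the binomial probability $\binom kjs^j(1-s)^{k-j}$. Stirling's formula and Taylor's formula, with $\partial_x^2I=1/[x(1-x)]$, yield
$$\ln p_t(j)=-kf(s)+\lambda(j-kx)-\tfrac12\ln[2\pi kx(1-x)]+o(1).$$

In particular, $p_t(j-1)/p_t(j)\sim e^{-\lambda}$ in this window. This ratio increases in $j$ on the whole support, and $\lambda$ is bounded away from zero. Comparison with a geometric series gives $F_t(j)\sim p_t(j)/(e^\lambda-1)$ for $|j-kx|\le\ln^2k$. For these $j$,
$$\ln\frac{F_t(j)}{V_t}=\lambda(j-y_t)+o(1),\qquad y_t:=kx+\frac{z_t+B}{\lambda},\qquad z_t:=g_t+\tfrac12\ln k. \tag{12}$$

Suppose for the moment that $|z_t|\le\ln^{3/2}k$. Then $y_t-kx=o(\ln^2k)$. By monotonicity of $F_t$, indices above the window contribute nothing to $\Phi_t$. Each index below the window contributes $1-O(e^{-c\ln^2k})$. Inside the window, the errors from (12) are bounded by $o(1)$ times a convergent geometric series. Writing $\{y\}$ for the fractional part, we obtain
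$$\Phi_t=y_t-h_\lambda(y_t)+o(1),\qquad h_\lambda(y):=\{y\}+\frac{e^{-\lambda\{y\}}}{1-e^{-\lambda}}. \tag{13}$$
The function $h_\lambda$ is continuous, $1$-periodic and uniformly bounded. Its mean is $\frac12+\frac1\lambda$.

Substituting (13) in (11) gives
$$z_{t-1}=\Big(1-\frac1{t\lambda}\Big)z_t-\frac1t\Big[\frac B\lambda-h_\lambda(y_t)+o(1)\Big]. \tag{14}$$
Thus $|z_{t-1}|\le|z_t|+C(\ln k)/n$. By step $1^0$, $z_{t_1}=\frac12\ln k+o(1)$. Backward induction now shows that $z_t=O(\ln k)$ throughout the range, which justifies the provisional assumption.

$3^0$. *Solving (14).* Put
$$\Pi_t=\prod_{u=t_0}^t\Big(1-\frac1{u\lambda(u/n)}\Big).$$
By Proposition 1, $t_0/n-t_*=O(k^{-2/3}\ln k)$, and $\lambda'=O(k^{2/3})$ on $[t_0/n,t_1/n]$. Hence $\Pi_t=Q(t/n)+O(k^{-1/2})$ and $\Pi_{t_1}=p_*+O(k^{-1/2})$. Iterating (14), we get
$$z_{t_0-1}=\frac{p_*}2\ln k+\sum_{t=t_0}^{t_1}\frac{Q(t/n)}t\Big[h_\lambda(y_t)-\frac B\lambda\Big]+o(1).$$

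By (14), $z_t-z_{t-1}=O((\ln k)/n)$. So, uniformly for $s$ in a compact subinterval of $(t_*,1)$,
$$y_t-y_{t-1}=\frac kn\,[x'(s)+o(1)].$$
Since $x'>0$, the sequence $y_t$ crosses each unit interval in $\asymp n/k\to\infty$ asymptotically equal steps. During one crossing, $s$ changes by $O(1/k)$. We may therefore replace $h_\lambda(y_t)$ by its mean. Boundedness of $h_\lambda$ controls the contributions from near the two endpoints.

The Riemann sums involving $B/\lambda$ converge, because $|B/\lambda|\le C(1+|\ln(1-s)|)$. We conclude that
$$g_{t_0-1}=z_{t_0-1}-\tfrac12\ln k=-\theta\ln k+\ln C_*+o(1).$$

$4^0$. *The range $t<t_0$.* By (12), $1\le r_{t_0}<2K$. Proposition 2(ii) then gives $t_0-\pi_1=O(nk^{-2/3}\ln k)$, and $t_0-t_*n$ satisfies the same bound. In this range, $\Phi_t$ and $kx(t/n)$ are both $O(K)$. Hence (11) gives $g_0=g_{t_0-1}+o(1)$, which proves the formula for $q_n(k)$.

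$5^0$. *Forced stops.* By (2) and $\mathrm P\{\sigma=\infty\}=\prod_t(1-r_t/t)$,
$$\ln\frac{q_n(k)}{\mathrm P\{\sigma=\infty\}}=\sum_t\frac{r_t-\Phi_t}{t}+o(1).$$
By steps $1^0$ and $4^0$, the two outer ranges contribute $o(1)$. In the middle range, (12) and (13) show that $r_t-\Phi_t$ is bounded. They also show that it equals $e^{-\lambda\{y_t\}}/(1-e^{-\lambda})+o(1)$ unless $y_t$ is within $o(1)$ of an integer. This periodic function has mean $1/\lambda$. The averaging argument of step $3^0$ gives the limit
$$\int_{t_*}^1\frac{\mathrm ds}{s\lambda(s)}=-\ln p_*.$$

$6^0$. *The uniform bound.* We have $q_n(k)\le q_{n+1}(k)$ by a standard coupling. Insert a fictitious worst observation at a uniformly random position, and follow the optimal rule for $n+1$ observations. Every success of that rule is a success in the original problem, where randomization cannot improve on the optimum.

The asymptotic formula holds uniformly over $n\ge k^3$ as $k\to\infty$. Monotonicity extends the upper bound to smaller $n$, and finitely many $k$ are absorbed in the constant. ∎

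**Proof of Theorem 3.** Let $\delta_j=\mathrm E_G[X_{(n)}-X_{(n+1-j)}]$. Given $\sigma=\infty$, the rank $A_n$ is uniform on $\{k+1,\dots,n\}$. By independence of ranks and order statistics, for every $k<n$,
$$\mathrm E_G[X_{(n)}-X_{\tau_k^*}]=\mathrm P\{\sigma\le n\}\big(\mathrm E_GX_{(n)}-\mathrm E_G[X_\sigma\mid\sigma\le n]\big)+\frac{\mathrm P\{\sigma=\infty\}}{n-k}\sum_{j>k}\delta_j. \tag{15}$$
The $\delta_j$ are non-negative and non-decreasing, with average $\bar\delta=\mathrm E_GX_{(n)}-\mathrm E_GX_1$. Their average over $j>k$ therefore lies between $\bar\delta$ and $n\bar\delta/(n-k)$.

To treat the first term, note that $\{\tau_k^*\ge t\}$ is independent of $W_t$. Use (7) with $j=\lceil m_k\rceil$, together with Proposition 2(ii), to get
$$\mathrm P\{W_\sigma\le w,\ \sigma\le n\}\le w\sum_{t\ge\pi_1}\mathrm P\{\tau_k^*\ge t\}\le Cwn/m_k.$$
This bound and the proof of Theorem 1 allow us to apply Lemma 1, conditionally on $\sigma\le n$, with $N=n/m_k$ and $Y_N=NW_\sigma$. The lemma also applies with $n$ in place of $N$ and the variable $n\min_tW_t$. Thus
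$$\mathrm E_GX_{(n)}=U(n)+O(a(n))\sim U(n).$$

If $G\in\mathcal D(\Psi_\alpha)$, we obtain
$$U(\infty)-\mathrm E_G[X_\sigma\mid\sigma\le n]\sim\mu_{1/\alpha}[U(\infty)-U(N)].$$
Since $m_k\to\infty$, the quantity $U(\infty)-\mathrm E_GX_{(n)}$ is of smaller order.

If $G\in\mathcal D(\Lambda)$, the difference in parentheses in (15) is $U(n)-U(N)+O(a(n)+a(N))$. For every fixed $M>1$, eventually
$$U(n)-U(N)\ge\max\{U(n)-U(n/M),\ U(MN)-U(N)\}\sim\ln M\,\max\{a(n),a(N)\}.$$
So the error term is negligible.

In both cases,
$$\mathcal R_n[\tau_k^*;G]\sim D_{n,k}(G)+\mathrm P\{\sigma=\infty\}\big(1-\mathrm E_GX_1/U(\infty)\big).$$
For $k\le n^{1/3}$, Theorem 2 gives (5). For $k>n^{1/3}$, the last term here and the last term in (5) are both $O(e^{-ck})$, by Proposition 2(i). They are negligible, because $D_{n,k}(G)$ exceeds a fixed negative power of $n$. ∎

**Proof of Corollary 1.** Suppose that $k\to\infty$ and $k\le\ln^4n$. In cases (i) and (ii), respectively,
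$$D_{n,k}(G)\sim L\mu_{1/\alpha}(m_k/n)^{1/\alpha},\qquad D_{n,k}(G)\sim\frac{L\ln k}{2(\ln n)^\beta}.$$
At $k=k_n$ these are the stated values, and the second term in (5) is negligible. For the lower bound, by passing to subsequences it suffices to consider three cases.

$1^0$. *$k\to\infty$ and $k\le\ln^4n$.* Fix $\eta\in(0,1)$. If $k\le(1-\eta)k_n$, the second term in (5) is of larger order than the claimed minimum. Otherwise the first term is asymptotically at least its value at $(1-\eta)k_n$. Now let $\eta\downarrow0$.

$2^0$. *$k$ is fixed.* Stopping at the first $t>n/2$ with $R_t=1$ succeeds with probability at least $1/4$. Hence $V_t\le3/4$ for $t\le n/2$. Since $F_t(1)\ge1-kt/n$, we have $\pi_1\ge n/(4k)$. Therefore $\liminf\mathrm P\{\sigma=\infty\}\ge(4k)^{-k}$. By (15), the relative regret stays bounded away from zero.

$3^0$. *$\ln^4n<k<n$.* Put $\ell=1+\lceil(n/k)\ln n\rceil$. Let $j\le k$ and $t=\pi_1+(j-1)\ell<n$. If $H_t<j$, then some $t-j+1$ of the first $t$ positions contain none of the $k$ largest observations. By (9),
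$$F_t(j)\le\binom t{j-1}F_{t-j+1}(1)\le n^{j-1}(1-k/n)^{(j-1)(\ell-1)}F_{\pi_1}(1)\le V_t.$$
Thus $\pi_j-\pi_1\le(j-1)\ell$ for every $j\le k$.

Taking $j=\lceil\ln^{3/2}n\rceil$ in (7) gives $\mathrm E(\tau_k^*-\pi_1+1)=O(n/\ln^{3/2}n)$. With $M=\lceil n/\ln^{5/4}n\rceil$, we get
$$\mathrm P\{A_{\tau_k^*}\le\ln n\}\le\mathrm P\{\tau_k^*\ge\pi_1+M\}+\frac{M\ln n}{n}\to0.$$
The relative regret is therefore at least $(1-o(1))\delta_{\lfloor\ln n\rfloor+1}/\mathrm E_GX_{(n)}$. Apply Lemma 1 with $N=n/\ln n$ and $Y_\infty=1$. This quantity has order $(\ln n/n)^{1/\alpha}$ in case (i) and $\ln\ln n/(\ln n)^\beta$ in case (ii). Both are of larger order than the claimed minima. ∎

**Proof of Theorem 4.** Put $\varepsilon=2/m(k/\Delta)$ and $t(z)=\pi_1+\lfloor z\varepsilon n\rfloor$. We must show that the minimum is asymptotic to $2/\varepsilon$. We have $\varepsilon\to0$ and $\varepsilon k/\Delta\to\infty$. For fixed $z>0$, Proposition 2(iii) gives
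$$\ln(V_{t(z)}/V_0)\sim z^2\Delta,\qquad r_{t(z)}\sim2t_*z\Delta/\varepsilon. \tag{16}$$
Fix $\eta\in(0,\frac12)$.

$1^0$. *Localization in time.* Every rank rule satisfies
$$\mathrm P\{A_\tau>k\}\ge F_t(1)\,\mathrm P\{\tau\le t\}+V_t\,\mathrm P\{\tau>t\}.$$
Let $t_-=t(-\eta)$ and $t_+=t(1+\eta)$. For large $k$, (9) and $F_{\pi_1-1}(1)>V_0$ give $F_{t_-}(1)\ge V_0e^{\eta\varepsilon k/2}$. By (16), $V_{t_+}\ge V_0e^{(1+\eta)\Delta}$. Hence a rule with failure probability at most $e^\Delta V_0$ satisfies
$$\mathrm P\{t_-<\tau\le t_+\}\to1.$$

Let $N=t_+-t_-\sim(1+2\eta)\varepsilon n$. For fixed $j$,
$$\mathrm P\{A_\tau\le j\}\le jN/n+o(1)\to0.$$
By Proposition 2(i), any sequence of rules with failure probability $e^{-c_*k+o(k)}$ meets the constraint for some admissible $\Delta$. This proves the second assertion of the theorem.

$2^0$. *Lower bound.* Consider the problem of Moser (1956) with a terminal penalty. One observes $N$ independent uniform variables and pays the selected value, or pays $M/N$ if none is selected. Here $M>0$ is fixed. The optimal cost is $b_N$, where
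$$b_0=M/N,\qquad b_{i+1}=b_i-b_i^2/2.$$
Since $1/b_{i+1}=1/b_i+1/(2-b_i)$, we have $Nb_N\to2M/(M+2)$.

Conditioning on the first $t_-$ observations gives
$$\mathrm EW_\tau+\frac MN\mathrm P\{\tau>t_+\}\ge b_N\mathrm P\{\tau>t_-\}.$$
Use step $1^0$ and (6), and then let $M\to\infty$ and $\eta\downarrow0$. This yields $\liminf\varepsilon\,\mathrm EA_\tau\ge2$.

$3^0$. *Construction.* Now put
$$T_0=t(\eta),\quad T=t(1-\eta),\quad N=T-T_0,\quad d=N\Delta^{-2/3},\quad n'=n-\lceil n/k\rceil.$$
Note that $d\to\infty$. Reject the first $T_0$ observations, and proceed in three stages.

- For $T_0<t\le T$, stop if $R_t\le\tilde r_t:=\lceil2t/(T-t+d)\rceil$.
- For $T<t\le n'$, stop if $R_t\le r_t$.
- After time $n'$, apply the rule of Chow et al. (1964) to the remaining observations, ranked among themselves.

We have $\tilde r_t=O(\Delta^{2/3}/\varepsilon)$, so (16) gives $\tilde r_t\le r_t$ for large $k$. Each of the first two stages therefore contributes at most $V_T$ to the failure probability.

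The third stage is reached with probability at most
$$\mathrm P\{\sigma_T>n'\}\le V_T/V_{n'}\le3V_T,$$
because $V_{n'}\ge\prod_{t>n'}(1-k/t)\to e^{-1}$. By (16), the total failure probability is at most $5V_T\le e^\Delta V_0$ for large $k$.

$4^0$. *Expected rank of this rule.* For $T_0<t\le T+1$,
$$\mathrm P\{\tau\ge t\}\le\exp\Big\{-\sum_{T_0<u<t}\frac2{T-u+d}\Big\}\le\Big(\frac{T-t+1+d}{N}\Big)^2.$$
The thresholds $\tilde r_t$ tend to infinity uniformly. By (6), for $T_0<t\le T$,
$$\mathrm E[A_t;R_t\le\tilde r_t]\sim\frac{n\tilde r_t^2}{2t^2}\sim\frac{2n}{(T-t+d)^2}.$$
Thus the first stage contributes at most $(2+o(1))n/N$ to $\mathrm EA_\tau$.

The second stage is reached with probability $O(\Delta^{-4/3})$. By independence of the relative ranks, (6), (10) and (16), it contributes
$$O\big(\Delta^{-4/3}(r_T+m_k)\big)=O(\Delta^{-1/3}/\varepsilon).$$

Given that the third stage is reached, the expected value of $W_\tau$ is at most $4k/n$. By (6), that stage contributes $O(kV_T)$. This is $o(1)$, since $V_T\le e^{-c_*k+o(k)}$.

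Altogether, $\limsup\varepsilon\,\mathrm EA_\tau\le2/(1-2\eta)$. Letting $\eta\downarrow0$ completes the proof. ∎
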